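\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lead}{\textsc{leader}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}

\title{Sharp Termination Bounds for Dynamic Leader Election\\ against an Oblivious Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study leader election in a synchronous broadcast network with communication diameter $D$ and at most $n$ nodes at a time, where an oblivious adversary inserts and removes nodes without limit. Augustine, Kulkarni, Nakhe and Robinson showed that, given a global clock, $O(D\log n)$ rounds suffice with high probability. For nodes that know $n$ and $D$, we give an algorithm that is safe in every execution, always terminates in $O(Dn)$ rounds, and takes at most $(1+o(1))(D+1)\ln n/\ln\ln n$ rounds in expectation. For every $\delta\le 1/2$, it terminates with probability at least $1-\delta$ in $O(D\min\{n,\kappa\})$ rounds, where $n^{-1/\kappa}+\delta^{1/\kappa}=1$. If its single parameter is instead tuned to a given $\delta\ge n^{-O(1)}$, this time becomes $(1+o(1))(D+1)\kappa$, which is $(1+o(1))(D+1)\log_2 n$ for $\delta=1/n$. We prove matching lower bounds for algorithms that are always safe, including both leading constants. Messages have $O(\log n)$ bits. With $O(\log D)$ further bits, the global clock is not needed.
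\end{abstract}

\section{Introduction}\label{sec:intro}

A network whose members come and go has to elect a leader again and again, and each attempt can be spoiled by the departure of the node that was about to win. The Dynamic Leader Election problem, which goes back to Chung, Robinson and Welch~\cite{CRW10}, asks how long this can keep a node waiting. Nodes communicate by broadcast in synchronous rounds, while an adversary changes both the links and the set of nodes. At most $n$ nodes are present at a time, and a flooded message reaches every node that stays for $D$ more rounds. Nodes must never disagree about the leader, and a node without a leader must obtain one quickly.

For deterministic algorithms the optimal waiting time is $\Theta(Dn)$~\cite{CRW11}. Augustine, Kulkarni, Nakhe and Robinson~\cite{AKNR13} showed that randomization helps against an \emph{oblivious} adversary, which fixes the evolution of the network before any coin is flipped. Their main theorem gives an algorithm that uses a global clock and, with high probability, is correct and terminates in $O(D\log n)$ rounds. They also give an $\Omega(D\log n)$ lower bound for Las Vegas algorithms that terminate with high probability. To our knowledge, these are still the best bounds in this model.

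These results describe the order of growth at one failure probability, about $1/n$. They do not determine the expected waiting time, the dependence on the failure probability or the leading constant, and they leave open whether the clock is needed. We address all four questions. The answers are expressed through the number $\kappa=\kappa(n,\delta)>0$ defined by
\begin{equation}\label{eq:kappa}
n^{-1/\kappa}+\delta^{1/\kappa}=1 .
\end{equation}
For example, $\kappa(n,1/2)=(1+o(1))\ln n/\ln\ln n$ and $\kappa(n,1/n)=\log_2 n$.

\subsection{Our Main Results}

We work in the model of~\cite{AKNR13}, with an oblivious adversary, and assume that the nodes know $n$ and $D$. Our algorithm has one integer parameter. It satisfies the safety conditions (agreement, validity and stability) in every execution. With the settings below, it sends $O(\log n)$-bit messages.
\begin{enumerate}
\item With one setting of the parameter, the expected termination time is at most
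\[(1+o(1))\,(D+1)\,\frac{\ln n}{\ln\ln n}.\]
With the same setting, and for all $\delta\le1/2$ at once, the time is $O(D\min\{n,\kappa(n,\delta)\})$ with probability at least $1-\delta$. It is always $O(Dn)$ (Theorem~\ref{thm:main}(b)). Thus one algorithm has the time guarantees of both~\cite{AKNR13} and~\cite{CRW11}, and takes $o(D\log n)$ rounds in expectation.

\item If the parameter is tuned to a given $\delta$ with $n^{-O(1)}\le\delta\le1/2$, the time is at most $(1+o(1))(D+1)\kappa(n,\delta)$ with probability at least $1-\delta$. In particular, $(D+1)(\log_2 n+O(\log\log n))$ rounds suffice with probability $1-1/n$ (Theorem~\ref{thm:main}(a)).

\item These bounds, including the two leading constants, are optimal among algorithms that are always safe. The bounds for the expectation and for $\delta=1/n$ remain optimal if safety may fail with probability $O(1/n)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). So the order $D\log n$ for termination with high probability cannot be lowered by allowing such errors.

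\item The upper bounds hold without a global clock, using messages of $O(\log n+\log D)$ bits (Theorem~\ref{thm:noclock}). Rounds are still synchronous, but no node knows the round number.
\end{enumerate}

\subsection{Other Related Work}

The closest work is~\cite{AKNR13}, and we take several ideas from it. Its algorithm runs in phases, floods the smallest of the nodes' random ranks, and doubles the weight of a node in each phase that the node waits. Its lower bound isolates the nodes for about $D$ rounds at a time and removes a random half of them in between. In our lower bound, the fraction removed is adapted to the time horizon. Our algorithm tunes the growth rate of the weights, and we analyze it through a fractional moment of the total weight. It also closes the lottery to newcomers once some node has waited long enough. Serving candidates in closed batches is familiar from mutual exclusion, for example from the waiting room of Szymanski~\cite{Szy88}.

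The deterministic algorithm of~\cite{CRW11} prefers the oldest node and already works without synchronized clocks. Sidik et al.~\cite{SPZE18} also favor long-lived nodes, in a partially asynchronous model with a single broadcast domain. Agreement and leader election under churn have been studied in sparse, well-connected networks~\cite{APRU12,AKS15}, where only a bounded fraction of the nodes is replaced in each round. The synchronization of round counters in dynamic graphs on a fixed set of nodes is studied in~\cite{CM17,CP22}.

Choosing a leader by lottery is a classical tool for randomized consensus; see Chor, Merritt and Shmoys~\cite{CMS89}. Tradeoffs between time and termination probability for consensus appear there and in~\cite{AC08}. These works concern a fixed set of processes. Our proofs do not rely on any of the results cited here.

Section~\ref{sec:model} gives the model and the properties of $\kappa$ that we need. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} presents and analyzes the algorithm, and Section~\ref{sec:noclock} removes the clock.

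\section{Preliminaries}\label{sec:model}

\subsection{System Model}

A dynamic network is a sequence $\G=(G^1,G^2,\dots)$ of undirected graphs $G^r=(V^r,E^r)$ with $|V^r|\le n$. Each node is present during one interval of rounds, and $V^{[r,r']}$ is the set of nodes present in all of the rounds $r,\dots,r'$. Nodes have distinct ids and private unbiased coins. As in~\cite{AKNR13}, an id counts as $O(\log n)$ bits. The adversary chooses $\G$, including the ids, with knowledge of the algorithm but not of the coins.

Round $r$ has three steps. First the network becomes $G^r$. Then the nodes compute and flip coins. Finally each node may broadcast one message, which its neighbors in $G^r$ receive. A node does not know its neighbors in advance. Except in Section~\ref{sec:noclock}, a global clock tells every node the round number.

A message is \emph{flooded} if its originator, and each node that has received it, broadcasts it in every round while present. The network has \emph{communication diameter} at most $D\ge1$: a flood started in round $r$ by a node of $V^r$ reaches all of $V^{[r,r+D]}$ by the end of round $r+D$. As in~\cite{AKNR13}, this holds even if the originator leaves in the meantime. Our algorithm uses this property, and the networks in our lower bound have it. The nodes know the bounds $n$ and $D$. We write
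\[\Delta=D+1\]
for the number of rounds in $[r,r+D]$.

Since bandwidth is limited, nodes will order the messages and forward only the best one.

\begin{obs}\label{obs:flood}
Let a node issue a message $M$ in round $r$. Suppose that, during $[r,r+D]$, every node keeps the best message it has seen, and broadcasts it whenever it is at least as good as $M$. Then, at the end of round $r+D$, every node of $V^{[r,r+D]}$ holds a message at least as good as $M$.
\end{obs}

Indeed, by induction on the rounds, every node that a flood of $M$ would have reached holds such a message.

\subsection{Dynamic Leader Election}

Each node $u$ has a variable $\lead_u$, initially $\bot$. Node $u$ \emph{elects} $v$ by setting $\lead_u$ to $v$, and $u$ is a \emph{leader} while $\lead_u=u$. The safety conditions of~\cite{AKNR13} are the following.
\begin{description}
\item[Agreement:] In each round, all present nodes $u$ with $\lead_u\ne\bot$ hold the same value.
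\item[Validity:] If $u$ elects $v\ne u$ in round $r$, then $v$ was a leader in some round of $[r-D-1,r]$.
\item[Stability:] A node gives up its leader $v$ only after $v$ has left.
\end{description}
An algorithm has \emph{safety error} at most $\varepsilon$ if, on every $\G$, the probability that one of these conditions is ever violated is at most $\varepsilon$.

For $u\in V^r$, the \emph{waiting time} $\tau(u,r)$ is the number of consecutive rounds, starting with $r$, in which $u$ is present and has $\lead_u=\bot$ after its computation. An algorithm \emph{terminates in $T$ rounds with probability $1-\delta$} if $\Pr[\tau(u,r)>T]\le\delta$ for all $\G$, $u$ and $r$. ``With high probability'' means $\delta=O(1/n)$. The \emph{expected termination time} is the supremum of $\E[\tau(u,r)]$ over $\G$, $u$ and $r$.

Asymptotic statements refer to $n\to\infty$ and are uniform in $D$, and in $\delta$ over the stated range. We write $\log$ for $\log_2$. For $x>1$, $k>0$ and $0<\delta<1$, let
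\[F(x,k)=\bigl(1-x^{-1/k}\bigr)^k ,\]
and define $\kappa(x,\delta)$ by~\eqref{eq:kappa} with $x$ in place of $n$. The solution exists and is unique, because $x^{-1/k}+\delta^{1/k}$ increases strictly from $0$ to $2$ as $k$ grows.

\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item[(a)] $F(x,k)\le\delta$ if and only if $k\ge\kappa(x,\delta)$. Both $F$ and $\kappa$ increase with $x$, and $\kappa$ decreases with $\delta$. Also, $\kappa(x,1/x)=\log x$ and $\kappa(x^c,\delta^c)=c\,\kappa(x,\delta)$ for $c>0$.
\item[(b)] If $\ln 2\le\ln(1/\delta)\le(\ln\ln n)^3$, then $\kappa(n,\delta)=(1+o(1))\ln n/\ln\ln n$.
\item[(c)] If $\delta\le1/2$, then $\kappa(n/\ln^2n,\delta)$ and $\kappa(n\ln^2n,\delta/\ln^3n)$ are both $(1+o(1))\kappa(n,\delta)$.
\item[(d)] $F(n,k)\le2^{-k}$ for $k\ge\log n$, and $\sum_{k=1}^\infty F(n,k)\le\log n+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (d) follow directly from the definitions. For (b), fix $c>0$ and let $k=c\ln n/\ln\ln n$. Then $-\ln F(n,k)=(\ln n)^{1-1/c+o(1)}$. For large $n$, this is below $\ln2$ if $c<1$ and above $(\ln\ln n)^3$ if $c>1$.

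For (c), part (a) shows that raising one argument of $\kappa$ to a power $c$ changes $\kappa$ by a factor between $1$ and $c$. This handles the first argument, since $n(\ln n)^{\pm2}=n^{1+o(1)}$. It also handles the second if $\ln(1/\delta)\ge(\ln\ln n)^2$, since then $\delta/\ln^3n=\delta^{1+o(1)}$. Otherwise, (b) applies to both $\delta$ and $\delta/\ln^3n$.
\end{proof}

In particular, $\kappa(n,\delta)\to\infty$ uniformly for $\delta\le1/2$, and $\kappa(n,\delta)\le C\log n$ if $\delta\ge n^{-C}$ and $C\ge1$.

\section{Lower Bound on Termination Time}\label{sec:lower}

Let $\A$ be an algorithm with safety error at most $\varepsilon$. It may use the global clock and messages of any size. Fix an integer $k$ with $1\le k\le n-2$, and let $\eta=((k+1)/n)^{1/k}<1$. Define $m_k=1$ and $m_{i-1}=\lceil m_i/\eta\rceil$ for $i=k,\dots,1$. Then
\[\frac{m_i}{m_{i-1}}\le\eta\qquad\text{and}\qquad m_0\le\sum_{j=0}^k\eta^{-j}\le(k+1)\eta^{-k}=n .\]
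\emph{Epoch} $i$ consists of the rounds $(i-1)\Delta+1,\dots,i\Delta$. The adversary draws the network in advance, according to Algorithm~\ref{alg:adv}.

\begin{algorithm}[ht]
\caption{The adversary for a horizon of $k$ epochs.}\label{alg:adv}
\begin{algorithmic}[1]
\STATE Let $S_0$ be a pool of nodes with ids $1,\dots,m_0$.
\STATE For $i=1,\dots,k$, let $S_i$ be a uniformly random subset of $S_{i-1}$ of size $m_i$. For $i>k$, let $S_i=S_k$.
\STATE In epoch $i\ge1$ the node set is $S_i$. The graph is complete in the last round of the epoch and has no edges in its other rounds.
\end{algorithmic}
\end{algorithm}

Every interval $[r,r+D]$ contains the last round of the epoch of $r$, and nodes leave only between epochs. This gives the following.

\begin{obs}\label{obs:legal}
For any nested sets $S_0\supseteq S_1\supseteq\cdots$, line~3 of Algorithm~\ref{alg:adv} defines a network with at most $n$ nodes and communication diameter at most $D$.
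\end{obs}

Let $N_i$ be the event that no node elects itself in epochs $1,\dots,i$, so that $\Pr[N_0]=1$. Fix the coins of all nodes of $S_0$, and the sets $S_1,\dots,S_{i-1}$. A node receives nothing in epoch $i$ until after its last computation step of that epoch. Hence the set
\[Q_i=\{v\in S_{i-1}: v\text{ would elect itself in epoch $i$ if it were present}\}\]
is already determined, and does not depend on the choice of $S_i$.

\begin{lemma}\label{lem:two}
For $1\le i\le k$, we have $\Pr[N_{i-1}\text{ and }|Q_i|\ge2]\le\varepsilon$.
\end{lemma}
\begin{proof}
Fix $S_1,\dots,S_{i-1}$, and consider the network with $S_j=S_{i-1}$ for all $j\ge i$. It is legal by Observation~\ref{obs:legal}. If the coins are such that $|Q_i|\ge2$, two nodes elect themselves in epoch $i$ of this network. If both are still leaders in round $i\Delta$, agreement is violated, and otherwise stability is. So such coins have probability at most $\varepsilon$. Now average over $S_1,\dots,S_{i-1}$.
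\end{proof}

\begin{lemma}\label{lem:step}
For $1\le i\le k$, we have $\Pr[N_i]\ge(1-\eta)\Pr[N_{i-1}]-\varepsilon$.
\end{lemma}
\begin{proof}
Condition on coins and sets $S_1,\dots,S_{i-1}$ for which $N_{i-1}$ holds and $|Q_i|\le1$. Then $N_i$ holds unless $S_i$ meets $Q_i$, which has probability at most $m_i/m_{i-1}\le\eta$. By Lemma~\ref{lem:two}, $\Pr[N_i]\ge(1-\eta)(\Pr[N_{i-1}]-\varepsilon)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\A$ have safety error at most $\varepsilon$, and let $1\le k\le n-2$ be an integer. There are a network $\G$ and a node $u\in V^1$ such that
\[\Pr[\tau(u,1)\ge k\Delta]\;\ge\;F\Bigl(\frac{n}{k+1},k\Bigr)-(k+1)\varepsilon .\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:step}, $\Pr[N_k]\ge(1-\eta)^k-k\varepsilon$, and $(1-\eta)^k=F(n/(k+1),k)$. Let $u$ be the node of $S_k$. If $N_k$ holds and validity is not violated, then $u$ has no leader in rounds $1,\dots,k\Delta$. So the bound holds on average over the adversary's choices, and therefore for one of them.
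\end{proof}

\begin{corollary}\label{cor:lower}
Suppose that $\A$ has safety error $0$ and terminates in $T$ rounds with probability $1-\delta$, where $0<\delta\le1/2$.
\begin{enumerate}
\item[(a)] If $\delta\ge n^{-C}$ for a constant $C$, then $T\ge(1-o(1))\Delta\,\kappa(n,\delta)$.
\item[(b)] For every such $\delta$, we have $T=\Omega(D\min\{n,\kappa(n,\delta)\})$, without the restriction in (a).
\end{enumerate}
Moreover, an algorithm with safety error $O(1/n)$ needs $\Delta(\log n-O(\log\log n))$ rounds to terminate with high probability, and its expected termination time is at least $(1-o(1))\Delta\ln n/\ln\ln n$.
\end{corollary}
\begin{proof}
Let $n$ be large, and write $f_k=F(n/(k+1),k)$. In (a) and (b), Theorem~\ref{thm:lower} gives $T\ge k\Delta$ whenever $f_k>\delta$.

For (a), take $k=\lceil\kappa(n/\ln^2n,\delta)\rceil-1$. Then $k+1\le\ln^2n$, so $f_k\ge F(n/\ln^2n,k)>\delta$. By Lemma~\ref{lem:kappa}(c), $k=(1-o(1))\kappa(n,\delta)$.

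For (b), let $k$ be the largest integer strictly below $\min\{\kappa(n,\delta)/2,\,n/2-1\}$. Then $F(n,2k)>\delta$, so it suffices to show $f_k\ge F(n,2k)$. If $k+1\le\sqrt n$, then $f_k\ge F(\sqrt n,k)=F(n,2k)^{1/2}\ge F(n,2k)$. Otherwise $2k\ge\ln^2n$. Using $1-2^{-1/k}\ge1/(2k)$ and $1-e^{-y}\le y$, we get
\[f_k\ge F(2,k)\ge(2k)^{-k}\ge\Bigl(\frac{\ln n}{2k}\Bigr)^{2k}\ge F(n,2k).\]

Now let $\varepsilon=O(1/n)$. For $k=\lfloor\log n-2\log\log n\rfloor$ we have $\eta\le1/2$, so
\[f_k-(k+1)\varepsilon\ge\frac{\log^2n-O(\log n)}{n}=\omega(1/n).\]
For $k=\lfloor\ln n/\ln\ln n\rfloor$ we have $\eta\le2n^{-1/k}\le2/\ln n$, so $f_k-(k+1)\varepsilon\ge1-k\eta-o(1)=1-o(1)$.
\end{proof}

\section{Randomized Dynamic Leader Election}\label{sec:upper}

The nodes hold a lottery every $\Delta$ rounds, and the winner becomes the leader if it is still present when the result is known. Since the adversary does not know the winner, it has to remove a large share of the candidates to spoil the lottery. The difficulty is that it can replace them by new ones. We counter this in two ways. First, a node's weight in the lottery grows geometrically while it waits. This yields the leading constants. Second, nodes that have survived $K$ such lotteries in a row become \emph{senior}. Only they compete, until one of them is elected or all of them have left. This yields the bounds for all failure probabilities and for the worst case.

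\paragraph{Phases.}
The lottery messages are called \emph{tickets}, and they are totally ordered. Let $t_1<t_2<\cdots$ be the rounds in which tickets are issued. \emph{Phase} $p$ starts in round $t_p$, and its set of \emph{participants} $P_p$ consists of the nodes that issue a ticket in that round. If $p$ is the last phase, put $P_{p+1}=\emptyset$. The analysis uses only three properties.
\begin{description}
\item[(P1)] The rounds $t_p$ and the sets $P_p$ depend only on $\G$, and $t_{p+1}\ge t_p+\Delta$.
\item[(P2)] If $u\in P_p$ is present in round $t_p+\Delta$, then $t_{p+1}=t_p+\Delta$ and $u\in P_{p+1}$. At the start of that round, $u$ knows the smallest ticket of phase $p$.
\item[(P3)] If $u\in V^{[r,r+7\Delta]}$, then $u\in P_p$ for some $p$ with $t_p\in[r,r+7\Delta]$.
\end{description}
By Observation~\ref{obs:flood}, Algorithm~\ref{alg:frame} has these properties. The slack in (P3) is for Section~\ref{sec:noclock}. By (P2), once a node has participated, it participates in every phase until it leaves.

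\begin{algorithm}[ht]
\caption{Framework with a global clock, at node $u$ in round $r$.}\label{alg:frame}
\begin{algorithmic}[1]
\IF{$r\equiv1\pmod\Delta$}
\STATE Run Algorithm~\ref{alg:elect}, and replace the stored ticket by the newly issued one.
\ENDIF
\STATE Broadcast the stored ticket, if any. Keep the smallest of the stored and the received tickets.
\end{algorithmic}
\end{algorithm}

\paragraph{Weights.}
The parameter of the algorithm is an integer $K\ge1$. From it we derive
\[\hat n=e(K+1)n,\qquad \alpha=\hat n^{-1/K},\qquad \theta=\frac{\alpha}{1-\alpha},\qquad \rho=(1-\alpha)\alpha^\theta,\qquad \gamma=1+\frac1K .\]
The function $(1-\sigma)\sigma^\theta$ on $[0,1]$ is largest at $\sigma=\theta/(1+\theta)=\alpha$. Therefore
\begin{equation}\label{eq:rho}
\max_{0\le\sigma\le1}(1-\sigma)\sigma^\theta=\rho,\qquad\text{and also}\qquad \hat n^\theta\rho^K=(1-\alpha)^K=F(\hat n,K).
\end{equation}
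Define the growth rate $\lambda>0$ by
\begin{equation}\label{eq:lambda}
\rho\,\gamma^{2+\theta}\lambda^\theta=1 .
\end{equation}
For instance, $\lambda\to4$ when $K=(1+o(1))\log n$. Each node $u$ has an \emph{age} $a_u\in\{0,\dots,K\}$, initially $0$. Its \emph{weight} is $w(a_u)$, where $w(a)=\lceil\lambda^a\rceil$. It is \emph{senior} if $a_u=K$.

Since $\lambda\le\rho^{-1/\theta}=(1+\theta)^{1/\theta}/\alpha\le e/\alpha$, all weights are at most $w_{\max}=\lceil e^K\hat n\rceil$. Let $R$ be the least power of two with $R\ge Kn^2w_{\max}$. A ticket is a triple (class, rank, id), with class in $\{0,1,2\}$ and rank in $\{1,\dots,R\}$, so it has $O(K+\log n)$ bits. Tickets are compared lexicographically. The node that issued the smallest ticket of a phase is the \emph{winner} of that phase. Algorithm~\ref{alg:elect} gives the protocol.

\begin{algorithm}[ht]
\caption{Election step of a participant $u$ at the start of a phase.}\label{alg:elect}
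\begin{algorithmic}[1]
\item[] \textbf{Update:}
\IF{$u$ issued a ticket $\Delta$ rounds ago}
\STATE Let $c$ and $v$ be the class and the id in the smallest ticket of that phase.
\STATE If $c=0$ or $v=u$, set $\lead_u\leftarrow v$. Otherwise set $\lead_u\leftarrow\bot$.
\STATE If $c=2$, set $a_u\leftarrow a_u+1$.
\STATE If $c=0$, or if $c=1$ and $a_u<K$, set $a_u\leftarrow0$.
\ENDIF
\item[] \textbf{Draw:}
\STATE The class of $u$ is $0$ if $u$ is a leader, $1$ if $u$ is senior and not a leader, and $2$ otherwise.
\STATE The rank of $u$ is the minimum of $w(a_u)$ fresh, independent, uniform draws from $\{1,\dots,R\}$.
\STATE Issue the ticket (class, rank, id of $u$).
\end{algorithmic}
\end{algorithm}

The state of a node ``in phase $p$'' is its state after the update in round $t_p$.

\begin{lemma}\label{lem:safe}
Agreement, validity and stability hold in every execution.
\end{lemma}
\begin{proof}
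A node that has never participated holds $\bot$. By (P2), every other node present in round $r$ belongs to $P_p$, where $p$ is the last phase with $t_p\le r$. Such a node holds either $\bot$ or the winner of phase $p-1$. This proves agreement. In particular, a phase has at most one leader, and a leader wins its phase.

If $u$ elects $v\ne u$ in round $t_p$, then $v$ issued a ticket of class $0$ in round $t_p-D-1$, so $v$ was a leader then. This proves validity.

Finally, let $\lead_u=v$ in phase $p$, so that $v$ won phase $p-1$. If $v$ is present in round $t_p$, then $v$ is a leader in phase $p$ and wins it, and $u$ keeps $v$ at its next update. Hence $u$ gives up $v$ only after $v$ has left.
\end{proof}

We turn to termination and fix $\G$. A phase is \emph{led} if one of its participants is a leader. A phase that is not led is \emph{closed} if one of its participants is senior, and \emph{open} otherwise. The smallest ticket has class $0$, $1$ and $2$ in these three cases, respectively. The update rule gives the following.

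\begin{obs}\label{obs:types}
Phase $p+1$ is led if and only if the winner of phase $p$ belongs to $P_{p+1}$. All ages are $0$ in phase $1$, and in a phase that follows a led phase. In a phase that follows a closed phase, all ages are $0$ except those of the remaining seniors, who stay senior.
\end{obs}

The \emph{contenders} of an open phase are all its participants. The contenders of a closed phase are its seniors. Let $H_p$ be the outcome of the coin flips before round $t_p$. It determines the type of phase $p$ and all ages in that phase. By (P1), it also determines the fraction $\sigma_p$ of the contenders' total weight that is held by nodes of $P_{p+1}$.

\begin{lemma}\label{lem:lottery}
If phase $p$ is open or closed, then, given $H_p$, its winner lies outside $P_{p+1}$ with probability at most $(1+\frac1{Kn})(1-\sigma_p)$.
\end{lemma}
\begin{proof}
Let $W\le nw_{\max}$ be the contenders' total weight, which is also the number of their draws. A given draw is a minimum of these $W$ draws, possibly tied, with probability
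\[\frac1R\sum_{j=1}^R\Bigl(\frac jR\Bigr)^{W-1}\le\int_0^1y^{W-1}\,dy+\frac1R=\frac1W+\frac1R\le\frac1W\Bigl(1+\frac1{Kn}\Bigr).\]
The winner is a contender that made such a draw. Take a union bound over the $(1-\sigma_p)W$ draws of the contenders outside $P_{p+1}$.
\end{proof}

In closed phases the adversary cannot replace the contenders it removes. The resulting bound has the same form as that of Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:closed}
Let phase $p$ be closed, and let $k\ge1$ be an integer. Given $H_p$, the probability that phases $p,\dots,p+k$ are all closed is at most $eF(n,k)$. This event is impossible if $k\ge n$.
\end{lemma}
\begin{proof}
Let $M$ be the set of seniors in phase $p$, and let $M_j=M\cap P_{p+j}$. Given $H_p$, these are fixed nested sets. As long as the phases remain closed, the contenders of phase $p+j$ are exactly $M_j$, and they have equal weights. If phase $p+j+1$ is closed too, then the winner of phase $p+j$ has left. So the event requires $n\ge|M_0|>\dots>|M_k|\ge1$, and in particular $k<n$.

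Assume these inequalities, and put $y_j=|M_{j+1}|/|M_j|$ for $0\le j<k$. Then $\prod_jy_j\ge1/n$. Apply Lemma~\ref{lem:lottery} to each phase in turn, and then the AM--GM inequality twice. The probability is at most
\[\Bigl(1+\frac1n\Bigr)^k\prod_j(1-y_j)\le e\Bigl(1-\frac1k\sum_jy_j\Bigr)^k\le e\bigl(1-n^{-1/k}\bigr)^k.\qedhere\]
\end{proof}

The next lemma shows that open phases obey nearly the same bound, although up to $n$ new contenders may join each of them. It holds no matter how long the current election has been running.

\begin{lemma}\label{lem:open}
For every phase $p\ge2$, the probability that phase $p-1$ is open and phase $p$ is closed is at most
\[\beta:=e^2(K+1)F(\hat n,K).\]
\end{lemma}
\begin{proof}
Let $W_q$ be the total weight of the participants in phase $q$. Define $Z_1=n^\theta$ and
\[Z_{q+1}=\begin{cases}
W_{q+1}^\theta&\text{if phase $q$ is open and phase $q+1$ is not led,}\\
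0&\text{if phase $q$ is open and phase $q+1$ is led,}\\
n^\theta&\text{if phase $q$ is not open.}
\end{cases}\]
Put $b=((K+1)n)^\theta$. We claim that
\begin{equation}\label{eq:drift}
\E[Z_{q+1}\mid H_q]\le Z_q/\gamma+b .
\end{equation}
This is clear if phase $q$ is not open, so let it be open. Then $W_q^\theta\le Z_q$. Indeed, if phase $q-1$ is open, the two sides are equal. Otherwise, and also if $q=1$, all ages in phase $q$ are $0$ by Observation~\ref{obs:types}, and $W_q\le n$.

We have $w(a+1)\le\lambda w(a)+1$, a new participant has weight $1$, and $|P_{q+1}|\le n$. Hence
\[W_{q+1}\le\lambda\sigma_qW_q+n\le\max\{\gamma\lambda\sigma_qW_q,\;(K+1)n\},\]
where the last step distinguishes whether or not $n\le\lambda\sigma_qW_q/K$. By Lemma~\ref{lem:lottery}, phase $q+1$ fails to be led with probability at most $\gamma(1-\sigma_q)$. With~\eqref{eq:rho} and~\eqref{eq:lambda} we obtain
\[\E[Z_{q+1}\mid H_q]\le\gamma(1-\sigma_q)(\gamma\lambda\sigma_qW_q)^\theta+b\le\rho\,\gamma^{1+\theta}\lambda^\theta Z_q+b=Z_q/\gamma+b .\]
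This proves~\eqref{eq:drift}. Since $1/\gamma=K/(K+1)$ and $Z_1\le b$, induction gives $\E[Z_q]\le(K+1)b$ for every phase $q$.

If phase $p-1$ is open and phase $p$ is closed, then $W_p\ge w(K)\ge\lambda^K$. As $\gamma^K\le e$, this gives $Z_p\ge\lambda^{\theta K}\ge\rho^{-K}e^{-(2+\theta)}$. By Markov's inequality and~\eqref{eq:rho}, the probability of this is at most
\[(K+1)\,b\,\rho^Ke^{2+\theta}=e^2(K+1)\,\hat n^\theta\rho^K=\beta .\qedhere\]
\end{proof}

Now fix a round $r$ and a node $u\in V^r$. If $u\notin V^{[r,r+7\Delta]}$, then $\tau(u,r)\le7\Delta$, and we put $J=0$. Otherwise let $p$ be the first phase with $t_p\ge r$ and $u\in P_p$. By (P1) and (P3), $p$ does not depend on the coins and $t_p\le r+7\Delta$. The \emph{stretch} of $u$ is the longest sequence of phases $p,p+1,\dots$ in which $u$ participates and none of which is led. Let $J\ge0$ be its length.

In round $t_p+J\Delta$, either $u$ has left or it participates in a led phase. So $\Delta$ rounds later it has left or has a leader. Thus, in all cases,
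\begin{equation}\label{eq:tau}
\tau(u,r)\le(J+8)\Delta .
\end{equation}

\begin{lemma}\label{lem:stretch}
\begin{enumerate}
\item[(a)] $J\le2K+B_1+B_2$, where $B_1,B_2$ are random integers in $[0,n]$ that satisfy $\Pr[B_i>k]\le eF(n,k)$ for every integer $k\ge1$.
\item[(b)] $\Pr[J>K]\le\beta\,\bigl(K+1+e(\log n+1)\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Split the stretch into maximal blocks of open phases and of closed phases. Within an open block, the age of $u$ grows by one per phase and stays below $K$. So an open block has at most $K$ phases.

An open block that follows a closed block starts with all ages equal to $0$. No participant is older than $u$ during that block, so if another closed block follows, $u$ is senior in it. Node $u$ then stays senior for the rest of the stretch, and no further open phase occurs. Hence the stretch has at most two open and two closed blocks.

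Let $B_i$ be the length of the $i$th closed block, or $0$ if there is none. Whether this block starts in phase $q$ is determined by $H_q$. The bounds on $B_i$ follow by applying Lemma~\ref{lem:closed} to each possible starting phase.

(b) If $J>K$, then one of the phases $p,\dots,p+K$ is closed. Consider the maximal sequence of consecutive closed phases of the whole execution that contains it, and let $q\le p+K$ be its first phase. By Observation~\ref{obs:types}, $q\ge2$ and phase $q-1$ is open.

By Lemma~\ref{lem:open}, each of the $K+1$ values $q\ge p$ has probability at most $\beta$. If $q=p-k$ with $k\ge1$, then in addition phases $q,\dots,q+k$ are all closed. By Lemmas~\ref{lem:closed} and~\ref{lem:open}, this has probability at most $\beta\cdot eF(n,k)$. Sum over $k$ using Lemma~\ref{lem:kappa}(d).
\end{proof}

It remains to choose $K$.

\begin{theorem}\label{thm:main}
Suppose that the adversary is oblivious, and that the nodes know $n$ and $D$ and have a global clock. Algorithms~\ref{alg:frame} and~\ref{alg:elect} satisfy agreement, validity and stability in every execution. With either of the following choices of $K$, they use $O(\log n)$-bit messages and always terminate in $O(Dn)$ rounds.
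\begin{enumerate}
\item[(a)] Let $C\ge1$ be a constant and $n^{-C}\le\delta\le1/2$. For a suitable $K=K(n,\delta)$, the algorithm terminates in
\[(1+o(1))(D+1)\,\kappa(n,\delta)\]
rounds with probability $1-\delta$. For $\delta=1/n$, the bound is $(D+1)(\log n+O(\log\log n))$.
\item[(b)] For a suitable $K=K(n)$, the expected termination time is at most
\[(1+o(1))(D+1)\frac{\ln n}{\ln\ln n}.\]
With this same $K$, for every $0<\delta\le1/2$, the algorithm terminates in $O(D\min\{n,\kappa(n,\delta)\})$ rounds with probability $1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Safety is Lemma~\ref{lem:safe}. Both choices below have $K=O(\log n)$, which gives the message size. By~\eqref{eq:tau} and Lemma~\ref{lem:stretch}(a), we always have $\tau(u,r)\le(2K+2n+8)\Delta=O(Dn)$.

(a) Let $K=\lceil\kappa(n\ln^2n,\,\delta/\ln^3n)\rceil$. By Lemma~\ref{lem:kappa}(c), $K=(1+o(1))\kappa(n,\delta)=O(\log n)$. For large $n$ we have $\hat n\le n\ln^2n$, and so $F(\hat n,K)\le\delta/\ln^3n$. Lemma~\ref{lem:stretch}(b) now gives
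\[\Pr[J>K]\le O(\log^2n)\cdot\delta/\ln^3n\le\delta .\]
By~\eqref{eq:tau}, $\tau(u,r)\le(K+8)\Delta$ with probability at least $1-\delta$. For $\delta=1/n$, Lemma~\ref{lem:kappa}(a) gives $K\le\lceil\log(n\ln^3n)\rceil$.

(b) Take the value of $K$ from part (a) for the failure probability $1/\ln^2n$. Then $\Pr[J>K]\le1/\ln^2n$, and $K=(1+o(1))\ln n/\ln\ln n$ by Lemma~\ref{lem:kappa}(b). Let $h=\lceil\log n\rceil$, and write $y^+=\max\{y,0\}$. By Lemma~\ref{lem:stretch}(a),
\[J\le K+(K+2h)\,\mathbf 1[J>K]+(B_1-h)^++(B_2-h)^+ .\]
By Lemma~\ref{lem:kappa}(d), $\E[(B_i-h)^+]=\sum_{k\ge h}\Pr[B_i>k]\le\sum_{k\ge h}e2^{-k}=O(1)$. Hence $\E[J]\le K+O(1)$, and~\eqref{eq:tau} gives the bound on the expectation.

Finally, let $\delta\le1/2$ and $k=\lceil\kappa(n,\delta^4)\rceil\le4\kappa(n,\delta)+1$. The probability that $B_1$ or $B_2$ exceeds $k$ is at most $2e\delta^4\le\delta$. If neither does, then $J\le2K+2\min\{n,k\}$. Since $K=O(\kappa(n,1/2))=O(\min\{n,\kappa(n,\delta)\})$, the claim follows from~\eqref{eq:tau}.
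\end{proof}

\section{Dynamic Leader Election without a Global Clock}\label{sec:noclock}

Suppose now that a node can count the rounds since its arrival but does not know the round number. We replace Algorithm~\ref{alg:frame} by a framework in which the tickets themselves keep time. A node that has observed a full phase joins the next one. A node that has heard nothing for a long time issues a \emph{call}, which is a message without content. Several nodes may call at slightly different times, and the latest of these calls fixes the start of the next phase.

The \emph{origin} of a message is the round in which it was issued. Of two messages, the one with the later origin is better. For equal origins, a ticket is better than a call, and a smaller ticket is better than a larger one. Each node stores the best message $\mu$ that it has issued or received.

\begin{algorithm}[ht]
\caption{Framework without a global clock, at node $u$ in round $r$.}\label{alg:noclock}
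\begin{algorithmic}[1]
\STATE \textbf{(R1)} If $\mu$ is a ticket with origin $r-\Delta$, and $u$ was present in that round, issue a ticket by Algorithm~\ref{alg:elect}.
\STATE \textbf{(R2)} If $\mu$ is a call with origin $r-2\Delta$, and $u$ was present in that round, issue a ticket by Algorithm~\ref{alg:elect}.
\STATE \textbf{(R3)} If $u$ was present in round $r-3\Delta$, and $\mu$ is undefined or has origin before that round, issue a call.
\STATE Store any newly issued message in $\mu$. Broadcast $\mu$ if its origin is at least $r-D$.
\STATE Keep the best of $\mu$ and the received messages.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:noclock} uses only differences of round numbers. A broadcast message carries the number of rounds since its origin, which is at most $D$ and takes $O(\log D)$ bits. Observation~\ref{obs:flood} applies to every message, and it has two consequences.

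\begin{lemma}\label{lem:gaps}
\begin{enumerate}
\item[(a)] If a message is issued in round $s$, then no call is issued in $[s+\Delta,s+3\Delta]$.
\item[(b)] If (R2) is applied in round $r$, then no message is issued in $(r-2\Delta,r-\Delta]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A node that calls in a round $r\in[s+\Delta,s+3\Delta]$ was present throughout $[s,s+D]$. So at the start of round $r$ it stores a message with origin at least $s\ge r-3\Delta$, contrary to (R3).

(b) Suppose that a message is issued in a round $s\in(r-2\Delta,r-\Delta]$. The node that applies (R2) was present throughout $[s,s+D]$. So at the start of round $r$ it stores a message with origin at least $s>r-2\Delta$, contrary to (R2).
\end{proof}

\begin{lemma}\label{lem:clean}
If a ticket is issued in round $t$, then no message is issued in $(t,t+D]$.
\end{lemma}
\begin{proof}
By (R1) or (R2), some message was issued in round $t-\Delta$ or $t-2\Delta$. In both cases Lemma~\ref{lem:gaps}(a) excludes calls in $(t,t+D]$.

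Suppose that tickets are issued in rounds $t<t'\le t+D$, and choose such a pair with $t'$ minimal. If (R1) is applied in round $t'$, then a ticket was issued in round $t'-\Delta$. The rounds $t'-\Delta<t$ then form an earlier such pair, which is impossible. So (R2) is applied in round $t'$, and a call was issued in round $t'-2\Delta$.

If (R1) is applied in round $t$, then a ticket was issued in round $t-\Delta\in(t'-2\Delta,t'-\Delta)$. This contradicts Lemma~\ref{lem:gaps}(b) for $t'$. If (R2) is applied in round $t$, then the call in round $t'-2\Delta\in(t-2\Delta,t-\Delta)$ contradicts Lemma~\ref{lem:gaps}(b) for $t$.
\end{proof}

\begin{lemma}\label{lem:phases}
Algorithm~\ref{alg:noclock} satisfies (P1), (P2) and (P3).
\end{lemma}
\begin{proof}
Whether a node issues or broadcasts a message depends only on its arrival time and on the origin and kind (ticket or call) of $\mu$. The origin and kind of the best message in a set do not depend on the contents of the tickets. By induction on the rounds, the times and the issuers of all messages therefore depend only on $\G$. Together with Lemma~\ref{lem:clean}, this gives (P1).

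Let a ticket be issued in round $t$. By Lemma~\ref{lem:clean}, the smallest ticket with origin $t$ is the best message issued up to round $t+D$. So every node of $V^{[t,t+\Delta]}$ stores it at the start of round $t+\Delta$, and applies (R1). This gives (P2).

For (P3), let $u\in V^{[r,r+7\Delta]}$. If any node issues a ticket in a round $t\in[r,r+6\Delta]$, then $u$ issues one in round $t+\Delta$, by the previous paragraph. Assume, for a contradiction, that no ticket is issued in $[r,r+6\Delta]$.

Some message is issued in a round $s\in[r,r+3\Delta]$, since otherwise $u$ would call in round $r+3\Delta$. This message is a call. Let $s'$ be the last round of $[s,s+D]$ in which a call is issued. As $s'+2\Delta<s+3\Delta\le r+6\Delta$, Lemma~\ref{lem:gaps}(a) and our assumption show that no message is issued in $(s',s'+2\Delta]$. Then $u$ stores a call with origin $s'$ at the start of round $s'+2\Delta$. It issues a ticket by (R2), which is a contradiction.
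\end{proof}

The analysis in Section~\ref{sec:upper} used the framework only through (P1)--(P3). Lemma~\ref{lem:phases} therefore yields our last result.

\begin{theorem}\label{thm:noclock}
Suppose that rounds are synchronous, the adversary is oblivious, and the nodes know $n$ and $D$ but have no global clock. Algorithms~\ref{alg:noclock} and~\ref{alg:elect} achieve all the safety and termination guarantees of Theorem~\ref{thm:main}, with messages of $O(\log n+\log D)$ bits.
\end{theorem}

\end{document}
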